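# Sharp Guarantees for Buying Information from Independent Sources in Concave Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Before solving a static or dynamic stochastic program, a decision maker may buy signals about its random variables, choosing each purchase in the light of earlier ones. We assume that the return is jointly concave in the random variables and decisions. The signals come from independent sources, each with finitely many outcomes and a fixed order of sale. We give a purchasing rule that solves one ordinary stochastic program at the outset and at most one after each purchase. It yields upper and lower bounds on the net value of the best sequential policy. For covering problems, which include complete recourse linear programs with nonnegative requirements, its expected total cost is at most $e/(e-1)$ times the optimum. For Lipschitz returns, an expected outlay $b$ brings it within $Bc/(2b)$ of every policy with expected outlay $c$, where $B$ is an explicit upper bound on the value of perfect information. No black-box algorithm making subexponentially many queries can improve either constant. We also give a sampling implementation for static problems with bounded data, and a guarantee for concave utility when information is supplied for a fixed fee.

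---

SUPPOSE that a decision $x$ yields the return $f(r,x)$, where $r=(r_1,\dots,r_Q)$ is a list of random vectors. Throughout, $f$ is finite and jointly concave on $\mathbb R^S\times\mathbb R^T$. The decision may be taken in stages, $x=(x_1,\dots,x_N)$. A *plan* chooses $x_n$ in a closed convex set $K_n$ as a function of those $r_i$ with $i$ in a given set $I_n$. The static case is $N=1$, $I_1=\emptyset$. For a finitely supported distribution $\mu$ of $r$, let

$$Z(\mu)\equiv\max E_\mu f(r,x(r)).$$

The maximum is over plans, and all such maxima are assumed to be attained.

With linear utility, the expected value of perfect information is $EVPI=Z_p-Z_n$. Here $Z_n$ is the value of $Z$ at the prior and $Z_p=E\max_x f(r,x)$. Avriel and Williams [3] bounded $EVPI$ by combining joint concavity with Jensen's inequality. Huang, Vertinsky and Ziemba [15] obtained convergent two-sided bounds for independent random variables, and also treated dynamic problems and concave utility.

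Such bounds serve to decide whether information is worth buying. Information is usually sold in pieces, however, and the values of the pieces do not add up (Howard [14]). We show that joint concavity and independence are also enough to decide, with a guarantee, which pieces to buy, in what order, and when to stop.

Source $i$ offers signals $y_{i1},\dots,y_{in_i}$, in that order. The tuples $(r_i,y_{i1},\dots,y_{in_i})$ have finite ranges and are independent over $i$. Within a tuple the distribution is arbitrary. Thus a source may offer repeated noisy samples, successively finer surveys, or a single *perfect observation* $y_{i1}=r_i$.

A *state* $z=(z_1,\dots,z_Q)$ lists the strings of signals bought so far. Only strings of positive probability are considered. The next signal from source $i$ costs $c_i(z_i)\ge0$. The posterior is the product $\mu_z=\mu_{z_1}\times\dots\times\mu_{z_Q}$, with mean $m(z)$, and we write $Z(z)=Z(\mu_z)$.

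A *policy* $\pi$ repeatedly selects a source or stops, using the signals seen and possibly independent random numbers. All purchases precede the first decision. Let $z^\pi$ be its final state, $V(\pi)=EZ(z^\pi)$ its expected return, and $c(\pi)=\sum_i c_i(\pi)$ its expected payment, where $c_i(\pi)$ goes to source $i$. The problem is to find

$$Z^*\equiv\max_\pi\,[V(\pi)-c(\pi)].\tag{1}$$

Information choice in stochastic programming was studied by Artstein and Wets [2] and by Goel and Grossmann [9]. The closest model is that of Ma et al. [18], who select a fixed set of observations. They allow dependence and integer decisions, and give a branch-and-bound method and a greedy heuristic. General problems of information choice are intractable (Krause and Guestrin [17]).

Approximation guarantees are known under additional structure. Golovin and Krause [10] assume diminishing returns to information, which fails here even for two variables. Guha and Munagala [11] treat particular combinatorial problems. Singla [21], Gupta et al. [12] and Chawla et al. [7] treat selection among alternatives of uncertain value. Blanc, Lange and Tan [6] treat Boolean functions, bounding the gain from adaptive queries by a sum over coordinates. We know of no earlier constant-factor guarantee for general covering linear programs, even with perfect observations.

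Our method has two parts. Theorem 1 bounds the value of any change in beliefs by a sum of terms, one for each source. Section 1 turns these terms into a purchasing rule. The guarantees follow in Section 2. Section 3 concerns computation, Section 4 proves that the constants are sharp, and Section 5 treats concave utility.

If $z$ and $z'$ arise from the same realization of the signals, let $z\vee z'$ contain the longer string from each source.

**LEMMA 1.** *Let $z,z'$ be the final states of deterministic policies $\pi,\pi'$. Given $(z,z')$, the distribution of $r$ is $\mu_{z\vee z'}$. Moreover,*

$$EZ(z\vee z')\ge V(\pi'),\qquad E[m(z\vee z')\mid z]=m(z).$$

*Proof.* If a deterministic policy can end in a given state, it does so exactly when the signal sequences begin with the strings of that state. Specifying $(z,z')$ is therefore the same as specifying the initial strings $z\vee z'$, and independence gives the first assertion. A plan optimal at $z'$ remains available at $z\vee z'$, which gives the inequality. The identity is the tower property. ∎

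We next introduce shadow prices. Fix $\mu$ and perturb each outcome $r$ by a vector $\xi(r)$. The supremum over plans of $Ef(r+\xi(r),x(r))$ is concave in $\xi$, never $-\infty$, and finite at $\xi=0$. It is therefore finite everywhere and has a supergradient at $0$. Thus there is a function $\lambda=(\lambda_1,\dots,\lambda_Q)$ of $r$ such that

$$Ef(r+\xi(r),x(r))\le Z(\mu)-E\,\lambda(r)\cdot\xi(r)\tag{2}$$

for every $\xi$ and every plan. In a linear program, $\lambda$ is read from an optimal dual solution.

Now let $\mu=\mu_1\times\dots\times\mu_Q$. Put $\ell_i(r_i)=E[\lambda_i\mid r_i]$ and $\bar\lambda=E\lambda$. For random vectors write $\operatorname{cov}(a,a')=E[(a-Ea)\cdot a']$. Define

$$\rho_i(\nu)\equiv\max\{\operatorname{cov}(\ell_i(r_i),r_i') : r_i\sim\mu_i,\ r_i'\sim\nu\},\tag{3}$$

where the maximum is over joint distributions with the stated marginals. This is a centered maximal correlation functional (Rüschendorf [20]). The independent coupling shows that $\rho_i\ge0$. Also, $\rho_i$ vanishes at point masses.

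**THEOREM 1.** *Let $\mu,\mu'$ be finitely supported product distributions with means $m,m'$, and form $\lambda$ and the $\rho_i$ at $\mu$. Then*

(a)
$$Z(\mu')\le Z(\mu)+\sum_i[\rho_i(\mu_i)-\rho_i(\mu_i')]-\bar\lambda\cdot(m'-m);\tag{4}$$

(b) $\rho_i(\mu_i)=\operatorname{cov}(\lambda_i,r_i)$ *for each $i$; and*

(c) *if $\mu^{(2)}$ is the distribution of $2r-m$ under $\mu$, then*

$$W(\mu)\equiv\sum_i\rho_i(\mu_i)\le Z(\mu)-Z(\mu^{(2)}).\tag{5}$$

*Proof.* Couple $r_i$ with $r_i'\sim\mu_i'$ so as to attain (3), independently over $i$. Let $x'$ be an optimal plan for $\mu'$, and put $x(r)=E[x'(r')\mid r]$. Because the pairs $(r_i,r_i')$ are independent, $x_n(r)$ depends only on the $r_i$ with $i\in I_n$. It lies in $K_n$ by convexity, so $x$ is a plan. For the same reason, $E[r_i'\mid r]=E[r_i'\mid r_i]$. Jensen's inequality and (2) give

$$\begin{aligned}
Z(\mu')&\le Ef(E[r'\mid r],x(r))\\
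&\le Z(\mu)-\sum_iE\,\ell_i(r_i)\cdot(r_i'-r_i)\\
&=Z(\mu)+\sum_i[\operatorname{cov}(\lambda_i,r_i)-\rho_i(\mu_i')]-\bar\lambda\cdot(m'-m).
\end{aligned}$$

The coupling $r_i'=r_i$ shows that $\operatorname{cov}(\lambda_i,r_i)\le\rho_i(\mu_i)$, which proves (a). Taking $\mu'=\mu$ in the display forces equality for every $i$, which proves (b). For (c), take $\mu'=\mu^{(2)}$ in (4). This preserves the mean and doubles each $\rho_i$. ∎

We call $\rho_i(\mu_i)$ the *rent* on variable $i$, and $W$ the total rent.

## 1. THE RENT RULE WITH LINEAR UTILITY

With perfect observations the rule is simple. Start a fictitious clock and let each unobserved variable accumulate rent. When the accumulated rent of a variable reaches its price, observe it and recompute the rents.

For general sources we accumulate the whole function $\rho_i$. Fix a choice of shadow prices at each state $z$. For a string $\zeta$ of source $i$, let $\rho_i^z(\zeta)$ be (3), formed at $\mu_z$ and evaluated at $\mu_\zeta$. Given a function $A$ on the strings of this source, define by backward induction

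$$\Psi_i(A,\zeta)=\min\{A(\zeta),\Gamma_i(A,\zeta)\},\qquad
\Gamma_i(A,\zeta)=c_i(\zeta)+E[\Psi_i(A,\zeta^+)\mid\zeta].\tag{6}$$

Here $\zeta^+$ is $\zeta$ followed by the next signal, and $\Gamma_i=\infty$ if no signal remains. Thus $\Psi_i$ is the least expected cost of sampling this source alone and paying $A$ upon stopping.

The rule keeps one such function $A_i$, called an *account*, for each source. Source $i$ is *due* if $\Gamma_i(A_i,z_i)\le A_i(z_i)$.

**Rent rule.** Begin with no signals, with the clock at $0$, and with all accounts identically zero. Repeat the following steps.

1. If some source is due, buy the next signal from the first such source. This takes no clock time and leaves the accounts unchanged.
2. Otherwise, solve the stochastic program at the current state $z$. Advance the clock, increasing every $A_i(\zeta)$ at the rate $\rho_i^z(\zeta)$, until some source is due.

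Let $\pi_t$ be the policy that makes all the purchases occurring at clock times up to and including $t$. Write

$$z(t)=z^{\pi_t},\qquad \rho_i^t=\rho_i^{z(t)},\qquad V_t=V(\pi_t),\qquad W_t=E\sum_i\rho_i^t(z_i(t)).$$

By Lemma 1, $V_t$ is nondecreasing.

**LEMMA 2.** *For every deterministic policy $\pi$, every source $i$ and every $s\ge0$,*

$$E\int_0^s[\rho_i^t(z_i(t))-\rho_i^t(z_i(t)\vee z_i^\pi)]\,dt\le c_i(\pi),\tag{7}$$

$$c_i(\pi_s)\le E\int_0^s\rho_i^t(z_i(t))\,dt.\tag{8}$$

*These inequalities hold for any assignment of nonnegative functions $\rho_i^z$ to the states.*

*Proof.* Condition on all signals of the other sources. This does not change the distribution of the signals of source $i$. Let $\zeta_j$ be its first $j$ signals, $\mathcal F_j$ the field they generate, and $P_j$ their total price.

Let $J$ and $\tau$ be the numbers of these signals bought by $\pi_s$ and $\pi$. Until a policy requests signal $j+1$, its run is determined by $\zeta_j$. Hence $J$ and $\tau$ are stopping times.

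Put $t_0=0$ and $t_{J+1}=s$. For $1\le j\le J$, let $t_j$ be the clock time of the $j$th purchase. Define

$$A^j(\cdot)=\int_0^{t_j}\rho_i^t(\cdot)\,dt,\qquad R_j=\int_0^{t_j}\rho_i^t(z_i(t))\,dt.$$

On $\{J\ge j\}$, the quantities $t_{j+1}$, $A^{j+1}$ and $R_{j+1}$ are $\mathcal F_j$-measurable. We claim that, for $j\le J$,

$$M_j\equiv P_j+\Psi_i(A^j,\zeta_j)-R_j=P_j+\Psi_i(A^{j+1},\zeta_j)-R_{j+1}.\tag{9}$$

This is immediate if $t_j=t_{j+1}$. Otherwise the source is not due while the clock runs between these times. On that interval $\Psi_i(A_i,\zeta_j)=A_i(\zeta_j)$, including the endpoints by continuity. Its increase is therefore $R_{j+1}-R_j$, proving (9).

On $\{J>j\}$ the source is due at the moment of the next purchase, so

$$\Psi_i(A^{j+1},\zeta_j)=c_i(\zeta_j)+E[\Psi_i(A^{j+1},\zeta_{j+1})\mid\mathcal F_j].$$

With (9), this shows that $M_{\min(j,J)}$ is a martingale. It starts at $\Psi_i(0,\zeta_0)=0$. Since $\Psi_i\ge0$, we have $0=EM_J\ge EP_J-ER_{J+1}$, which is (8).

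Now let $\sigma=\min(\tau,J)$. Continuing from $\sigma$ to $\tau$ is feasible in the stopping problem (6) with the $\mathcal F_\sigma$-measurable penalty $A^{\sigma+1}$. Hence

$$P_\sigma+\Psi_i(A^{\sigma+1},\zeta_\sigma)\le E[P_\tau+A^{\sigma+1}(\zeta_\tau)\mid\mathcal F_\sigma].$$

Combining this with $EM_\sigma=0$ gives

$$E\int_0^{t_{\sigma+1}}[\rho_i^t(z_i(t))-\rho_i^t(\zeta_\tau)]\,dt\le EP_\tau.$$

For $t<t_{\sigma+1}$ the rule has bought at most $\sigma\le\tau$ signals, so $z_i(t)\vee z_i^\pi=\zeta_\tau$. If $t_{\sigma+1}\le t<s$, then $\tau=\sigma<J$ and $z_i(t)$ already extends $\zeta_\tau$. The integrand of (7) then vanishes. This proves (7). ∎

**THEOREM 2.** *For every policy $\pi$ and every $s\ge0$,*

(a) $\displaystyle\int_0^sV_t\,dt\ge sV(\pi)-c(\pi)$;

(b) $\displaystyle c(\pi_s)\le\int_0^sW_t\,dt$; *and*

(c) $\displaystyle V_s-c(\pi_s)\le Z^*\le\int_0^1V_t\,dt\le Z_p$.

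*Proof.* By conditioning on its random numbers, we may take $\pi$ deterministic. Apply (4) with $\mu=\mu_{z(t)}$ and $\mu'=\mu_{z(t)\vee z^\pi}$, and take expectations. The vector $\bar\lambda$ is a function of $z(t)$, so the last term has mean zero by Lemma 1. The same lemma bounds the left side from below, giving

$$V(\pi)\le V_t+\sum_iE[\rho_i^t(z_i(t))-\rho_i^t(z_i(t)\vee z_i^\pi)].$$

Integrate and use (7) to obtain (a). Summing (8) gives (b). The middle inequality of (c) is (a) with $s=1$. The other two follow from the definitions. ∎

*Remark 1.* A run solves at most one more stochastic program than the number of signals it buys. Everything else is computed one source at a time. The bounds in (c) are expectations over runs and can be estimated by simulation.

## 2. THE COVERING AND LIPSCHITZ CASES

For the first guarantee we use costs. Put $g=-f$, $C(z)=-Z(z)$, $C_t=-V_t$ and $C^*=-Z^*$. Thus $C^*$ is the least expected total cost of information and decisions together.

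Call the problem a *covering problem* if $r\ge0$, each $K_n$ is a cone, and $g$ is nondecreasing in $r$ and positively homogeneous of degree one in $(r,x)$. The main example has $x\ge0$ and

$$g(r,x)=a\cdot x+\min\{q\cdot v: v\ge0,\ D_1x+D_2v\ge D_3r\},\tag{10}$$

where $D_3\ge0$ and the minimum is always finite. The signs in $D_1$ and $D_2$ are unrestricted. Continuous network design and multiperiod production planning have this form when capacity can be bought at linear cost. Fixed capacity limits are excluded.

**THEOREM 3.** *Suppose that $W(\mu_z)\le\kappa C(z)$ at every state, where $\kappa>0$. Draw $s\in[0,1]$ with density $\kappa e^{\kappa s}/(e^\kappa-1)$ and use $\pi_s$. Let $\hat C$ be the resulting expected total cost. Then*

$$\int_0^1C_t\,dt\ \le\ C^*\ \le\ \hat C\ \le\ \frac{\kappa}{1-e^{-\kappa}}\int_0^1C_t\,dt.\tag{11}$$

*Every static or dynamic covering problem satisfies the hypothesis with $\kappa=1$. For these problems,*

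$$\hat C\le\frac e{e-1}\,C^*.$$

*Proof.* The first inequality is Theorem 2(c), and the second holds by definition. Put $F(s)=\int_0^sC_t\,dt$. By Theorem 2(b), the total cost of $\pi_s$ is at most $C_s+\kappa F(s)$. Therefore

$$\hat C\le\frac\kappa{e^\kappa-1}\int_0^1e^{\kappa s}[F'(s)+\kappa F(s)]\,ds=\frac{\kappa e^\kappa}{e^\kappa-1}F(1).$$

In a covering problem, let $x^*$ be optimal at $z$. Since $m(z)\ge0$,

$$g(2r-m(z),2x^*(r))\le g(2r,2x^*(r))=2g(r,x^*(r)).$$

Observing $2r_i-m_i(z)$ is equivalent to observing $r_i$, so $2x^*$ defines a plan for $\mu_z^{(2)}$. Hence $-Z(\mu_z^{(2)})\le2C(z)$, and (5) gives $W(\mu_z)\le C(z)$. ∎

The second guarantee needs neither homogeneity nor sign conditions. Suppose that, in some norm,

$$|f(r,x)-f(r',x)|\le L\|r-r'\|\quad\text{for all } r,r' \text{ and all feasible }x.\tag{12}$$

Let $\bar r=Er$. Set $B=L\,E\|r-\bar r\|$ if every source offers one perfect observation, and $B=2L\,E\|r-\bar r\|$ otherwise. The Avriel–Williams bound gives $EVPI\le B$. We exclude the trivial case $B=0$.

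**THEOREM 4.** *Assume (12) and let $b>0$. Draw $s$ uniformly from $[0,2b/B]$ and use $\pi_s$. The resulting policy $\hat\pi$ satisfies $c(\hat\pi)\le b$ and, for every policy $\pi$,*

$$V(\hat\pi)\ge V(\pi)-\frac{B\,c(\pi)}{2b}.\tag{13}$$

*Proof.* Use an optimal plan for $\mu_z$ as a plan for $\mu_z^{(2)}$. By (5) and (12),

$$W(\mu_z)\le L\,E_{\mu_z}\|r-m(z)\|.$$

Since $m(z(t))$ is a conditional mean of $r$, we have $E\|r-m(z(t))\|\le2E\|r-\bar r\|$. With perfect observations, $r-m(z)$ has under $\mu_z$ the distribution of $r-\bar r$ with the observed components set to zero. Independence and Jensen's inequality then remove the factor $2$.

Thus $W_t\le B$, and Theorem 2(b) gives $c(\hat\pi)\le B\,Es=b$. Theorem 2(a), applied at $s=2b/B$ and divided by this number, gives (13). ∎

For an illustration, let two independent demands equal $1$ with probability $0.1$ and $0$ otherwise. Take $x\ge0$ and

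$$g(r,x)=x+20(r_1-x)^++20(r_2-x)^+.$$

Perfect observations cost $0.09$ and $0.18$. The optimal cost is $1$ without information and $0.19$ with perfect information, so $EVPI=0.81$. Either observation alone is worthless, and a myopic rule buys nothing.

With symmetric shadow prices both rents are $0.45$, so the rent rule observes $r_1$ at time $0.2$. If $r_1=1$, we may take $\lambda_2=0$, and nothing more is bought. If $r_1=0$, the rent on $r_2$ becomes $0.9$, and it is observed at time $0.3$. Hence $\int_0^1C_t\,dt=0.3+0.7(0.19)=0.433$, while $\pi_{0.3}$ has total cost $0.442$. We obtain

$$0.558\le Z^*-Z_n\le0.567.$$

*Remark 2.* The ratio in Theorem 3 applies to total cost. It is not a ratio for the net gain $Z^*-Z_n$. The budget in Theorem 4 holds in expectation.

*Remark 3.* Accumulating dual payments until they cover a price is a device of Bar-Yehuda and Even [5], used adaptively by Deshpande, Hellerstein and Kletenik [8]. The exponential density comes from the rent-or-buy algorithm of Karlin et al. [16]. Theorem 1 and Lemma 2 are what allow these devices to be applied to (1).

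## 3. THE STATIC CASE WITH SAMPLED SHADOW PRICES

The programs solved by the rule can have exponentially many scenarios. In the static case, which includes the two-stage program (10), sampling suffices.

Assume that each source is given by its explicit tree of strings, transition probabilities, prices and posteriors. Assume that a routine returns a supergradient of $f$ at any point. Let $\Lambda$ be a known bound on the Euclidean norms of $r$, of the returned supergradients, and of some optimal decision at each state. Assume finally that we can project on $K'=\{x\in K_1:|x|\le2\Lambda\}$.

**THEOREM 5.** *Under these assumptions, for each $\varepsilon>0$ there is a sampled version of the rent rule, including its final decision, with the following properties.*

(a) *For a covering problem its expected total cost is at most $[e/(e-1)]C^*+\varepsilon$.*

(b) *Under (12) it satisfies Theorem 4 with $B+\varepsilon$ in place of $B$ and a further loss of at most $\varepsilon$ in (13).*

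*It uses polynomially many samples, supergradients, projections and linear programs of polynomial size. The polynomials are in $S$, $T$, the total size of the trees, and $\Lambda^2/\varepsilon$.*

*Proof.* Fix a state with posterior $\mu$. Denote the returned supergradient by $(-\lambda(r,x),\gamma(r,x))$. Following the stochastic approximation method of [19], draw independent $r^1,\dots,r^n$ from $\mu$ and iterate

$$x^{j+1}=\operatorname{proj}_{K'}\big(x^j+4n^{-1/2}\gamma^j\big),\qquad \gamma^j=\gamma(r^j,x^j),$$

from any $x^1\in K'$. The diameter of $K'$ is at most $4\Lambda$. Expanding $|x^{j+1}-x|^2$ and summing gives $\sum_j\gamma^j\cdot(x-x^j)\le4\Lambda^2\sqrt n$ for all $x\in K'$.

Let $\bar\gamma^j=E_\mu\gamma(r,x^j)$ and

$$\delta_0=\max_{x\in K'}\frac1n\sum_j\bar\gamma^j\cdot(x-x^j).$$

The vectors $\bar\gamma^j-\gamma^j$ are martingale differences with second moments at most $\Lambda^2$. Their sum has expected norm at most $\Lambda\sqrt n$, and their inner products with $x^1-x^j$ have mean zero. Writing $x-x^j=(x-x^1)+(x^1-x^j)$ gives $E\delta_0\le8\Lambda^2/\sqrt n$.

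By concavity, $\delta_0\ge0$ and the average of the $x^j$ is $\delta_0$-optimal. We use this average if the rule stops at this state. Put $\lambda(r)=n^{-1}\sum_j\lambda(r,x^j)$. Averaging the supergradient inequalities at the points $(r,x^j)$ proves (2), for $x\in K'$, with $\delta_0$ added on the right. Hence (4) holds with the same error when decisions are restricted to $K'$. This restriction does not change $Z$ at any state.

For each possible value of $r_i$, estimate $\ell_i(r_i)$ from $n$ conditional samples. The estimate $\hat\ell_i$ has expected error at most $\Lambda/\sqrt n$. Form $\rho_i$ and $\bar\lambda_i$ from $\hat\ell_i$. The function $\rho_i$ is still nonnegative.

These quantities enter (4) only through $\max E\,\ell_i(r_i)\cdot r_i'$, evaluated for $r_i'\sim\mu_i$ and $r_i'\sim\mu_i'$. For all $\mu'$ supported in the ball of radius $3\Lambda$, inequality (4) therefore holds with error

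$$\delta=\delta_0+4\Lambda\sum_iE_{\mu_i}|\hat\ell_i-\ell_i|,\qquad E\delta\le(8+4Q)\Lambda^2/\sqrt n.$$

This covers every posterior and also $\mu^{(2)}$.

Use fresh random numbers at each state, and let $\delta^*$ be the largest error on the complete path of the rule. This path has at most $1+\sum_i n_i$ states, and arrival at a state is independent of its random numbers. A polynomial $n$ therefore makes $E\delta^*\le\varepsilon/4$.

Condition on the random numbers of all states, so that Lemmas 1 and 2 apply, and then average. Theorem 2(a) holds with error $sE\delta^*$, and Theorem 2(b) holds exactly. The comparison decisions used in Theorems 3 and 4 lie in $K'$, so the bounds on $W_t$ increase by at most $E\delta^*$. The final decision loses at most a further $E\delta^*$. The total error is at most $[2+e/(e-1)]E\delta^*\le\varepsilon$ in (a), and $2E\delta^*\le\varepsilon$ in (b).

It remains to execute the rule. Each value (3) is a transportation problem. If source $i$ is not due and has a signal left, then

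$$\Gamma_i(A_i+t\rho_i^z,z_i)-(A_i+t\rho_i^z)(z_i)$$

is concave in $t$ and positive at $t=0$. Its first zero is the largest $t$ for which some function $v$ on the strings satisfies

$$v\le A_i+t\rho_i^z,\qquad v(\zeta)\le c_i(\zeta)+E[v(\zeta^+)\mid\zeta],\qquad v(z_i)=(A_i+t\rho_i^z)(z_i),$$

where the second condition is imposed at incomplete strings. Indeed, $\Psi_i$ is the largest function satisfying the first two conditions. This is a linear program, and it is unbounded if the source never becomes due at the current rents. ∎

## 4. THE WORST CASE WITH LIMITED COMPUTATION

A *black-box algorithm* knows the distributions, the prices and the feasible set, and learns about $f$ through queries. A query returns either the value and a supergradient of $f$ at a chosen point, or the value, an optimal plan and shadow prices at a chosen state. The algorithm may randomize. With perfect observations, the rent rule makes at most $Q+1$ queries.

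**THEOREM 6.** *Fix $\varepsilon>0$ and $a\in(0,1]$. Consider static problems with $Q$ two-valued variables, each offered as a perfect observation. There is $c_0>0$ such that, for infinitely many $Q$, every black-box algorithm making at most $e^{c_0Q}$ queries has the following limitations.*

(a) *On some covering problem its expected total cost exceeds $[e/(e-1)-\varepsilon]C^*$.*

(b) *On some problem satisfying (12) with $B=1$, either its expected payment exceeds $1$, or its expected return is at most $V(\pi)-a/2+\varepsilon$ for a policy with $c(\pi)\le a$.*

*In addition:*

(c) *Under the Unique Games Conjecture, it is NP-hard to approximate $C^*$ within any constant factor below $e/(e-1)$ for explicitly given problems (10) of this kind.*

*Proof.* Take a small $\eta\in(0,1/2)$ and an integer $k\ge2/\eta$. Let $\mathcal H$ be a nonempty family of $h$-element subsets, called edges, of $\{1,\dots,n\}$. Put

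$$\varphi(y)=\max_{H\in\mathcal H}\frac1h\sum_{j\in H}y_j.$$

Call $\mathcal H$ *dense* if every set of more than $\eta n$ vertices contains an edge. Call it *split* if, for each $\theta\in[0,1]$, some set of at least $(\theta-\eta)n$ vertices meets every edge in at most $\theta h$ points. We construct problems that are cheap for split families and expensive for dense ones.

The variables form groups of size $n$, and $y^l$ denotes the part of a vector $y$ in group $l$. Let $\chi$ be the indicator vector of the unobserved variables, and $P$ the amount paid.

*The covering problem.* Use groups $l=0,\dots,k$. Put $\beta_l=e^{l/k}$ and $\beta_{-1}=0$, and price each variable of group $l$ at $(\beta_l-\beta_{l-1})/n$. Each $r_i$ equals $1$ with probability $p=\eta/Q$ and $0$ otherwise. For $x\ge0$ let

$$G(x)=\max_l\beta_l\varphi(x^l),\qquad g(r,x)=G(x)+\frac3p\sum_i(r_i-x_i)^+.$$

At a given state, let $y_i=r_i$ for observed variables and $y_i=1$ for the others. The function $G$ is nondecreasing, with slope at most $e$ in each coordinate. The expected cost of $x$ is therefore at least $G(x)+3\sum_i(y_i-x_i)^+\ge G(y)$, with equality at $x=y$. Thus $C(z)=G(y)\ge G(\chi)$.

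Suppose $\mathcal H$ is dense. Let $l$ be the last group with more than $\eta n$ unobserved variables, or $l=-1$ if there is none. Then $G(\chi)\ge\beta_l$ and $P\ge(1-\eta)(e-\beta_l)$, so

$$P+G(\chi)\ge(1-\eta)e.\tag{14}$$

Suppose $\mathcal H$ is split. Observe nothing in group $0$. In group $l\ge1$, observe the complement of the set given by $\theta=1/\beta_l$. The payment is at most

$$\sum_{l=1}^k(\beta_l-\beta_{l-1})(1-1/\beta_l+\eta)=(e-1)(1+\eta)-k(1-e^{-1/k}).$$

The decision costs at most $1$ when $r=0$, an event of probability at least $1-\eta$. It never costs more than $e$. Since $k(1-e^{-1/k})\ge1-1/(2k)$,

$$C^*\le e-1+5\eta.\tag{15}$$

*The Lipschitz problem.* Take $\eta$ small enough that $\alpha=a-3\eta>0$. Use groups $l=1,\dots,k$, price every variable at $2/(kn)$, and let $r_i=\pm1$ with equal probabilities. For $x\in\mathbb R^Q$ put

$$G(y)=\max_l[\varphi(y^l)-1+\alpha l/k]^+,\qquad g(r,x)=G(|r_1-x_1|,\dots,|r_Q-x_Q|).$$

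The maximum norm gives $B=1$. An unobserved variable has $E|r_i-x_i|\ge1$, so Jensen's inequality gives $C(z)\ge G(\chi)$. Equality holds at $x=m(z)$.

If $\mathcal H$ is dense, define $l$ as before, with $l=0$ if there is no such group. Then $G(\chi)\ge\alpha l/k$ and $P\ge2(1-\eta)(1-l/k)$, so

$$G(\chi)+\frac{\alpha P}{2(1-\eta)}\ge\alpha.\tag{16}$$

If $\mathcal H$ is split, use $\theta=1-\alpha l/k$ in group $l$. This gives a policy with decision cost $0$ and payment at most $\alpha(k+1)/k+2\eta\le a$.

*Hiding a split family.* An *edge query* at $y\in\mathbb R^n$ returns the first edge, in a fixed order, that attains $\varphi(y)$. At most $k+1$ edge queries give the value and a subgradient $\gamma$ of $G$ at any point, and hence those of $g$.

They also answer a query at a state. In the covering problem take $\gamma\in\partial G(y)$, with $\lambda_i=\gamma_i$ for observed variables and $\lambda_i=\gamma_ir_i/p$ for the others. In the Lipschitz problem take $\gamma\in\partial G(\chi)$ and $\lambda_i=\gamma_i\chi_ir_i$. In each case (2) follows from the subgradient inequality for $G$. It is therefore enough to consider edge queries.

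We use the hidden-set method of Svitkina and Fleischer [22]. Let $k$ divide $n$ and put $h=n/k$. The family $\mathcal H_0$ of all $h$-element sets is dense. Order the vertices at random, let $X_j$ be the first $jn/k$ of them, and define

$$\mathcal H=\{H\in\mathcal H_0: |H\cap X_j|\le(j+1)h/k\ \text{ for } j=1,\dots,k\}.$$

This family is split, as is seen by taking $X_j$ with $j=\max(0,\lfloor\theta k\rfloor-1)$.

Hoeffding's inequality [13] states that the mean of $h$ draws without replacement from numbers in $[0,1]$ exceeds its expectation by $d$ with probability at most $e^{-2hd^2}$. A fixed edge of $\mathcal H_0$ is therefore missing from $\mathcal H$ with probability at most $ke^{-2n/k^3}$. The size of $\mathcal H$ does not depend on the ordering, so $\mathcal H$ is nonempty for large $n$.

Fix $r$ and the algorithm's random numbers, and run it on $\mathcal H_0$. Append the edge queries that evaluate $G(\chi)$ at its final state. If $c_0<2/[k^3(k+1)]$ and $n$ is large, then with probability at least $1-\eta$ all returned edges belong to $\mathcal H$. On this event the run on $\mathcal H$ is identical and gives the same $G(\chi)$. Thus (14), or (16), holds with probability at least $1-\eta$ on the random split problem.

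The left sides are nonnegative. For some ordering the expected total cost in the covering problem is therefore at least $(1-\eta)^2e$. Comparison with (15) proves (a) for small $\eta$.

Likewise, in the Lipschitz problem there is an ordering for which an expected payment of at most $1$ forces an expected decision cost of at least

$$\alpha(1-\eta)-\frac\alpha{2(1-\eta)}\ge\frac a2-4\eta.$$

This proves (b).

For (c) we use the following theorem of Bansal and Khot [4]. Under the Unique Games Conjecture, for fixed $h\ge2$ and $\delta>0$, it is NP-hard to distinguish these two kinds of $h$-uniform hypergraph on $n$ vertices:

- There are $h$ disjoint vertex sets, each of size at least $(1-\delta)n/h$, and each meeting every edge at most once.
- Every vertex cover has at least $(1-\delta)n$ vertices.

Take $h=k$ and $\delta=\eta/2$. The first kind is split, by taking the union of $\lfloor\theta h\rfloor$ of the sets. The second kind is dense. Our covering problem has the form (10) and polynomial size, and the $\beta_l$ may be replaced by nearby rationals. Now (14) and (15) prove (c). ∎

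*Remark 4.* Independence of the sources cannot simply be dropped. Let the signals and a target $r_0\in\{0,1\}$ be parities of hidden fair bits. Let signals have unit price, and let $g=M|r_0-x|$ with $M$ large. With independent sources this cost would satisfy Theorem 3 with $\kappa=1$. Here, however, $r_0$ remains uniform until the purchased parities span it. Thus $C^*$ is the least weight of a solution to a linear system over $GF(2)$, which is NP-hard to approximate within any constant factor [1].

## 5. THE CASE OF CONCAVE UTILITY

Let $u$ be concave and strictly increasing on $\mathbb R$. Suppose a supplier carries out the purchases and charges the decision maker a fixed fee $w$. Let $Z(\mu;w)$ be the optimal value for the return $u(f-w)$, and put $U(\pi,w)=EZ(\mu_{z^\pi};w)$.

The value of the information, $EVI(\pi)$, is the fee at which $U(\pi,w)$ equals the optimal expected utility with no information and no fee. It exists and is unique because $U$ is concave and strictly decreasing in $w$, and free information does no harm. When $\pi$ reveals $r$ completely, this is the definition of $EVPI$ in [15].

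Assume (12), and let $\Delta>0$ be $L$ times the diameter of the range of $r$. The following loss is measured in money and does not depend on the degree of risk aversion.

**THEOREM 7.** *Fix $w$ and $b>0$, and run the rent rule with the return $u(f-w)$. There is a deterministic $s>0$ such that $c(\pi_s)\le b$ and, for every policy $\pi$,*

$$U(\pi_s,w)\ge U\big(\pi,\,w+\Delta c(\pi)/b\big).\tag{17}$$

*In particular, if some policy has $EVI(\pi)\ge w+\Delta c(\pi)/b$, then $EVI(\pi_s)\ge w$.*

*Proof.* Treat the fee as an additional, degenerate random variable. The return $u(f-w)$ is jointly concave in $(r,w,x)$. Let $\omega(z)$ be the mean shadow price of the fee at state $z$. Theorem 1 then gives (4) with $Z(\mu';w+d)$ on the left and the additional term $-\omega(z)d$ on the right.

Taking $\mu'=\mu_z$ and $d=-1$ shows that $\omega(z)>0$. Since $f(2r-m(z),x)\ge f(r,x)-\Delta$, we also have

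$$Z(\mu_z;w)\le Z(\mu_z^{(2)};w-\Delta)\le Z(\mu_z;w)-W(\mu_z)+\Delta\omega(z).$$

Hence $W(\mu_z)\le\Delta\omega(z)$.

There are finitely many states, so we may choose $s$ with

$$\Delta\int_0^sE\,\omega(z(t))\,dt=b.$$

Theorem 2(b) gives $c(\pi_s)\le b$. The proof of Theorem 2(a), with the additional term, gives

$$s\,U(\pi,w+d)\le\int_0^sU(\pi_t,w)\,dt+c(\pi)-db/\Delta.$$

Take $d=\Delta c(\pi)/b$. Since $U(\pi_t,w)$ is nondecreasing in $t$, (17) follows. The last assertion follows because $U$ decreases with the fee. ∎

*Remark 5.* Theorems 2, 3, 4 and 7 allow any number of decision periods. They do not cover purchases made between decisions, or a choice among several kinds of test within one source. We do not know whether the same constants can be attained in those settings.
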